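# Sharp Measurement Thresholds for Locating Salient Items in Large Data Collections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive Saliency Sensing (CSS) locates $k$ outliers among $n$ items by recording, for each of $m$ linear combinations of the items, whether it belongs to a known common set. Outliers can cancel one another in ways that depend on their unknown values. The original guarantee for error probability $\delta$ requires $m\ge 250\,k\log(n/\delta)$. We determine the optimal leading constant when $k=n^{\theta+o(1)}$ and $\delta$ decays at most polynomially. It is attained by a procedure that works for every admissible data model and decodes in $O(n\log n)$ operations. A matching lower bound holds for all non-adaptive designs, already for the simple signals of Donoho and Tanner. For $\theta\le0.409$ and slowly decaying $\delta$, the threshold is $k\log(n/k)/h(\sqrt2-1)$, where $h$ is the binary entropy. This exceeds the threshold of ordinary group testing by about $2.2\%$, while for $\theta\ge0.421$ the two thresholds coincide. If the decoder may use the linear combinations themselves, the threshold is $k\log_2(n/k)$ for every $\theta<1$.**

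## I. Introduction

Consider items $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$, most of which lie in a known nonempty *common set* $\mathcal Z$. Following Haupt [1], we call the other items *outliers* and define the *salient support*
$$\mathcal S=\mathrm{salsupp}(\mathbf X)=\{j:\mathbf X_j\notin\mathcal Z\}.$$
The main theorem of [1] shows that $O(k\log n)$ linear measurements suffice to locate $k$ outliers, under two mild assumptions. We determine, to first order, how many measurements are necessary and sufficient under the same assumptions.

### A. Problem Statement

The observations are
$$\mathbf Y_i=\sum_{j=1}^nA_{i,j}\mathbf X_j,\qquad i=1,\dots,m.$$
The coefficients come from a set $\mathcal C\subseteq\mathbb R$ that contains $0$ and some $a\ne0$. The matrix $\mathbf A$ may be random, but is chosen before any observation is made. A *proxy decoder*, such as that of [1], sees only $\mathbf A$ and the bits $y_i=\mathbf 1_{\{\mathbf Y_i\notin\mathcal Z\}}$. An *unrestricted decoder* also sees the $\mathbf Y_i$.

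We require $\Pr(\widehat{\mathcal S}\ne\mathcal S)\le\delta$ for every fixed $\mathbf X$ with at most $k$ outliers. Throughout, $n\to\infty$ and
$$k\to\infty,\quad\delta\to0,\quad\frac{\log k}{\log n}\to\theta\in[0,1),\quad\frac{\log(1/\delta)}{\log n}\to\sigma\in[0,\infty).\tag{1}$$

### B. Assumptions

We keep the two assumptions of [1].

**A1.** *Every finite linear combination of elements of $\mathcal Z$ with coefficients in $\mathcal C$ lies in $\mathcal Z$.*

**A2.** *Adding $c\mathbf x$, with $c\in\mathcal C\setminus\{0\}$ and $\mathbf x\notin\mathcal Z$, to such a combination (possibly empty) gives a vector outside $\mathcal Z$.*

Examples are sparse vectors ($\mathcal Z=\{0\}$), outliers from a linear subspace $\mathcal Z$, and the *simple signals* of [2]. Simple signals are vectors in $[0,1]^n$ with few non-binary entries, and correspond to $\mathcal Z=\mathbb Z$ and $\mathcal C=\{0,1\}$. For $\mathcal Z=\mathbb Z$ the assumptions force $\mathcal C\subseteq\{0,\pm1\}$: A1 gives $\mathcal C\subseteq\mathbb Z$, and A2 fails for $\mathbf x=1/c$ if $|c|\ge2$.

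### C. Our Contribution

Let $u_0=\sqrt2-1$, and for $u\in[0,1]$ put
$$\psi(u)=h\Big(\frac{1-u^2}{2}\Big),\qquad\phi(u)=\log u\,\log(1-u),$$
with $\phi(0)=\phi(1)=0$. Note that $\psi(u_0)=h(u_0)$. We show that the threshold for proxy decoders is $c^*k\log n$, where
$$c^*=\min_{u_0\le u\le1/2}\ \max\Big\{\frac{1-\theta}{\psi(u)},\ \frac{\theta+\sigma}{\phi(u)}\Big\}.\tag{2}$$
Theorem 1 attains this threshold in $O(n\log n)$ time, and Theorem 2 is the matching lower bound. Theorem 3 gives the threshold for unrestricted decoders.

Taking $u=1/2$ shows that $c^*<2.09(1+\sigma)$. The corresponding constant in [1] is at least $250(1+\sigma)$, and it grows further when the actual number of outliers is far below its upper bound.

### D. Relation to Existing Works

Without cancellation, the bits $y_i$ are ordinary group tests. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [3] proved that the threshold in that case is $\max\{k\log_2(n/k),\,k\log k/\log^22\}$, and attained it efficiently by spatial coupling. Bay, Price and Scarlett [4] extended this to general sparsity. Exact constants are also known for standard designs under independent noise [5], and algorithms have been developed for threshold tests [6] and parity tests [7]. In these models the decoder knows the rule that generates the outcomes. Here the rule depends on the unknown outlier values and need not be monotone or symmetric.

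Cancellation also arises in one-bit support recovery [8], [9], where the bounds are stated up to constant factors. For example, [9] uses $O(k\log k\log n)$ measurements, with a sublinear-time decoder. For unquantized sparse vectors, expanders give $O(k\log(n/k))$ measurements [10]. We know of no earlier sharp threshold under A1–A2.

Several ingredients of our proofs are borrowed:

- Splitting the items into separately tested blocks appears in [11], and designs with a fixed number of tests per item in [12].
- Grouping wrong supports by their overlap with the true one follows [13].
- Refining an approximate solution to an exact one follows [3], and estimating values by majority is as in [10].
- The lower bound uses the disguised items of Aldridge [14] and the pruning steps of [3], [4]. For $\sigma=0$ and $\theta\ge0.421$, that bound already follows from [3].

The main new ingredients are a decoder that needs no knowledge of the outlier values (Lemmas 3–5), and a lower bound that plays two kinds of data against a single design.

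### E. A Note on Notation

Logarithms and entropies are natural unless a base is shown. The *pool* of observation $i$ is $\{j:A_{i,j}\ne0\}$, and it is *positive* if $y_i=1$. A probability is *negligible* if it is $n^{-\omega(1)}$. By (1), negligible probabilities are $o(\delta)$, and so is $n^{-\sigma-1}$.

We use two standard bounds. If each of $N$ events has conditional probability at most $\pi$ given the outcomes of the earlier ones, then
$$\Pr(\text{at least }t\text{ of them occur})\le2^N\pi^t.\tag{3}$$
If changing one of $N$ independent inputs changes $f$ by at most $s$, then McDiarmid's inequality [15] gives $\Pr(|f-\mathbb Ef|>t)\le2\exp(-2t^2/(Ns^2))$.

## II. Compressive Saliency Sensing at the Threshold

Our procedure repeatedly hashes the items into problems of constant size, solves each by exhaustive search, and combines the answers by voting. Two further passes remove the remaining errors.

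The small problems use a random *local matrix* $\mathbf W\in\{0,1\}^{dw\times Bw}$. Its rows form $d$ layers of $w$ rows. Each column has exactly one $1$ in each layer, placed uniformly and independently. We write $\mathbf W_T$ for its restriction to a set $T$ of columns.

Say that $T$ *explains* $\mathbf v\in\{0,1\}^{dw}$ if no row of $\mathbf W_T$ with $v_i=1$ lies in the subgroup of $\mathbb Z^T$ generated by the rows with $v_i=0$. The *local decoder* returns a smallest set of at most $w$ columns that explains its input. It breaks ties by a fixed rule, and returns $\emptyset$ if there is no such set.

Finally, a pool *supports $j$ against* a set $U$ if it is positive, contains $j$, and contains no member of $U\setminus\{j\}$.

---

**Algorithm 1** Blockwise Compressive Saliency Sensing

**Input:** $n$, $k$, a coefficient $a\in\mathcal C\setminus\{0\}$, and constants $\varepsilon,d,w$.

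**Initialize:** Let $u$ attain the minimum in (2), and set $\lambda=-\log u$,
$$B=\big\lfloor e^{(1-\varepsilon)d\psi(u)/\lambda}\big\rfloor,\quad b=\Big\lceil\frac{(1+\varepsilon)k}{\lambda w}\Big\rceil,\quad R=\Big\lceil\frac{c^*\lambda\log n}{(1-\varepsilon)^4d}\Big\rceil,\quad L=\lceil\varepsilon\log n\rceil.$$

**Collect observations:** All nonzero coefficients equal $a$, and all random choices are independent.

- *Main pools.* Each of $R$ rounds has $b$ blocks of $Bw$ cells. In each round, send every item to a uniformly random cell. Each block draws a local matrix whose columns are its cells. Each row pools the items in the cells where that row has a $1$.
- *Filter pools.* In each of $L$ layers, send every item to one of $64k$ pools uniformly at random.

**Estimate the support:**

1. Run the local decoder on the bits of each block, and *flag* the cells it returns. Let $\mathcal S_1$ consist of the items whose cell is flagged in at least $(1-\varepsilon)R$ rounds.
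2. Let $\mathcal S_2$ consist of the items supported against $\mathcal S_1$ by more than $L/2$ filter pools.
3. Output the set $\widehat{\mathcal S}$ of items that, in at least $\varepsilon R$ rounds, are supported against $\mathcal S_2$ by some main pool.

---

### A. Theoretical Guarantees

**Theorem 1.** *Assume (1) and fix $\xi>0$. There are constants $\varepsilon,d,w$, depending only on $\theta,\sigma,\xi$, such that for all large $n$ Algorithm 1 uses $m\le(c^*+\xi)k\log n$ measurements and satisfies $\Pr(\widehat{\mathcal S}\ne\mathcal S)\le\delta$. This holds for every pair $\{\mathcal Z,\mathcal C\}$ satisfying A1–A2 and every $\mathbf X$ with at most $k$ outliers. The decoder uses only the design and the bits $y_i$, and takes $O(n\log n)$ operations.*

**Theorem 2.** *Assume (1), and that $k\ge\log^3n$ or $\sigma=0$. Let $\mathcal Z=\mathbb Z$. If a non-adaptive design with a proxy decoder has error probability at most $\delta$ on every simple signal with at most $k$ outliers, then $m\ge(c^*-o(1))k\log n$.*

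For $\sigma=0$, the threshold has three regimes. Put
$$\theta_1=\frac{\phi(u_0)}{\phi(u_0)+\psi(u_0)}\approx0.410,\qquad\theta_2=\frac{\phi(1/2)}{\phi(1/2)+\psi(1/2)}\approx0.421.$$

- For $\theta\le\theta_1$, it is $k\log(n/k)/h(\sqrt2-1)\approx1.022\,k\log_2(n/k)$.
- For $\theta_1<\theta<\theta_2$, the best $u$ moves from $u_0$ to $1/2$ and balances the two terms of (2).
- For $\theta\ge\theta_2$, it is $k\log k/\log^22$, so cancellation has no first-order cost.

**Theorem 3.** *Assume (1) and fix $\xi>0$. For all large $n$ and every pair satisfying A1–A2, an unrestricted decoder achieves error probability at most $\delta$ from $(1+\xi)k\log_2(n/k)$ non-adaptive measurements. It uses $O(n\log n)$ operations, counting vector operations and tests of membership in $\mathcal Z$ at unit cost. For $\mathcal Z=\mathbb Z$ and $\mathbf X$ ranging over $\mathbb R^n$, every non-adaptive scheme needs $(1-o(1))k\log_2(n/k)$ measurements.*

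The lower bounds show that no theorem covering all pairs satisfying A1–A2 can do better. Particular pairs can be easier. For a subspace with $\mathcal C=\mathbb R$, for instance, random real coefficients prevent cancellation and [3] applies.

### B. Proof of Main Result

We first record the algebraic content of the assumptions.

**Lemma 1.** *Under A1–A2, $\mathcal Z$ is an additive subgroup of $\mathbb R^p$, and $a\mathbf x\in\mathcal Z$ if and only if $\mathbf x\in\mathcal Z$.*

*Proof.* The equivalence is the one-term case of A1 and A2. Taking the coefficient $0$ gives $0\in\mathcal Z$. If $\mathbf z,\mathbf z'\in\mathcal Z$, then $a(\mathbf z+\mathbf z')\in\mathcal Z$, so $\mathbf z+\mathbf z'\in\mathcal Z$. Finally, $a\mathbf z+a(-\mathbf z)\in\mathcal Z$, so A2 gives $-\mathbf z\in\mathcal Z$. ∎

A pool of Algorithm 1 is therefore positive exactly when the classes of its items have a nonzero sum in the abelian group $\mathbb R^p/\mathcal Z$. The next two lemmas bound the information carried by such a pool.

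**Lemma 2.** *Let $x_1,\dots,x_\ell$ be nonzero elements of an abelian group. Select each independently with probability $q\le1/2$. The probability $P_\ell$ that the selected elements sum to zero satisfies*
$$(1-q)^\ell\le P_\ell\le\tfrac12\big(1+(1-2q)^\ell\big).$$

*Proof.* The empty selection gives the lower bound. The events that the first $\ell-1$ choices sum to $0$ and to $-x_\ell$ are disjoint. Hence $P_\ell\le(1-q)P_{\ell-1}+q(1-P_{\ell-1})$, and induction gives the upper bound. ∎

**Lemma 3.** *Let $\lambda_0=-\log u_0$. For $0<t\le\lambda\le\lambda_0$,*
$$e^{t-\lambda}\psi(e^{-t})\ge(t/\lambda)\,\psi(e^{-\lambda}).$$

*Proof.* Put $g(t)=\psi(e^{-t})$ and $F(t)=e^tg(t)$. It suffices to show that $F(t)/t$ is nonincreasing, that is, $F-tF'\ge0$ on $(0,\lambda_0]$. Differentiation gives
$$g'(t)=e^{-2t}\log\coth t,\qquad F''(t)=e^t\Big(g(t)-\frac4{e^{4t}-1}\Big).$$
The expression in parentheses increases from $-\infty$. Since $(F-tF')'=-tF''$, the function $F-tF'$ first increases and then decreases. It tends to $0$ as $t\to0$, so we need only check $t=\lambda_0$. There $\lambda_0<0.882$, $g=h(u_0)>0.678$ and $g'=u_0^2\log\sqrt2<0.060$. Thus $e^{-\lambda_0}(F-\lambda_0F')=(1-\lambda_0)g-\lambda_0g'>0$. ∎

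The next lemma limits the cost of not knowing the outlier values.

**Lemma 4.** *Consider a finite family of vectors in $\{0,1\}^T$, where $|T|\le w$. Suppose every linearly independent subfamily has at most $dw$ ones in total, where $d\ge3$. Then some $w(1+\frac12\log_2d)$ or fewer members generate the same subgroup of $\mathbb Z^T$ as the whole family.*

*Proof.* Take a maximal linearly independent subfamily, of size $r\le w$. We may assume $r\ge1$. By the Hadamard and AM–GM inequalities, the lattice it generates has covolume at most $(dw/r)^{r/2}\le d^{w/2}$ in its span. Adjoining a member outside the current lattice divides the covolume by an integer that is at least $2$. An integer lattice has covolume at least $1$, so this can happen at most $\frac w2\log_2d$ times. ∎

For the rest of this subsection, write $\psi=\psi(u)$ and $\phi=\phi(u)$.

**Lemma 5.** *Fix $\varepsilon,\eta\in(0,1/10]$, and then a sufficiently large $d$. Let $G$ be an abelian group, and let $\mathbf x\in G^{Bw}$ have support $K$ with $|K|\le\lambda w$. Let $\widehat T$ be the output of the local decoder on the bits $y_i=\mathbf 1_{\{(\mathbf W\mathbf x)_i\ne0\}}$. Then $\Pr(|K\setminus\widehat T|>\eta w)\to0$ as $w\to\infty$, uniformly in $G$ and $\mathbf x$.*

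*Proof.* The map $\mathbf z\mapsto\sum_{j\in K}z_jx_j$ is a homomorphism from $\mathbb Z^K$ to $G$. Hence $K$ explains $\mathbf y$, and $|\widehat T|\le|K|$. We will rule out every $T$ with $|T|\le|K|$ and $|K\setminus T|>\eta w$.

*Entropy of the omitted columns.* Fix $D\subseteq K$ of size $\ell>\eta w$, and put $t=\ell/w\le\lambda$. Let $E_\nu$ be the set of rows of layer $\nu$ that vanish on $K\setminus D$, and let $f_\nu$ count the positive rows in $E_\nu$. With $o(1)$ referring to $w\to\infty$,
$$\mathbb E|E_\nu|=w(1-1/w)^{|K|-\ell}\ge w(e^{t-\lambda}-o(1)),\qquad\mathbb Ef_\nu=\rho\,\mathbb E|E_\nu|,$$
where Lemma 2 with $q=1/w$ gives
$$\tfrac12(1-e^{-2t})-o(1)\le\rho\le1-e^{-t}+o(1).$$
Since $e^{-t}\ge u_0$, we have $e^{-t}\ge\frac12(1-e^{-2t})$. Therefore $h(\rho)\ge\psi(e^{-t})-o(1)$, and Lemma 3 yields
$$h(\rho)\,\mathbb E|E_\nu|\ge\ell\psi/\lambda-o(w).$$

Now $\log\binom sf\ge sh(f/s)-\log(w+1)$ for $s\le w$, and $(s,f)\mapsto sh(f/s)$ is homogeneous and uniformly continuous on $0\le f\le s\le1$. So there is $\zeta>0$, independent of $d$, with the following property for large $w$. If $|E_\nu|$ and $f_\nu$ are both within $\zeta w$ of their means, then
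$$\log\binom{|E_\nu|}{f_\nu}\ge(1-\varepsilon/4)\,\ell\psi/\lambda.$$
Moving one column within the layer changes either count by at most $2$. By McDiarmid's inequality, a layer violates this bound with probability at most $4e^{-\zeta^2w/2}$. By (3), the probability that some $D$ has more than $\varepsilon d/4$ violating layers is at most
$$2^w2^d\big(4e^{-\zeta^2w/2}\big)^{\varepsilon d/4}.$$
This tends to $0$ if $d$ is large. Outside this event, every $D$ satisfies
$$\prod_{\nu=1}^d\binom{|E_\nu|}{f_\nu}\ge\Lambda_\ell:=e^{(1-\varepsilon/2)d\ell\psi/\lambda}.\tag{4}$$

*Counting explanations.* Fix $T$ with $|T|\le|K|$ and $K\setminus T=D$. Condition on all columns outside $D$. This fixes $\mathbf W_T$ and the sets $E_\nu$.

A vector $\mathbf v$ explained by $T$ is determined by the subgroup generated by the rows with $v_i=0$. The matrix $\mathbf W_T$ has $dw$ rows and at most $dw$ ones. Put $s=\lfloor w(1+\frac12\log_2d)\rfloor$, so that $w\le s\le dw$. By Lemma 4, the number of vectors explained by $T$ is at most
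$$\sum_{i\le s}\binom{dw}{i}\le(edw/s)^s\le(ed)^s.$$

On the sets $E_\nu$, the bits depend only on the columns in $D$. Their conditional law is invariant under permuting the rows within each $E_\nu$. Any particular outcome satisfying (4) therefore has conditional probability at most $1/\Lambda_\ell$. It follows that
$$\Pr\big(T\text{ explains }\mathbf y\text{ and (4) holds}\big)\le(ed)^s/\Lambda_\ell.$$

There are at most $2^w$ sets $D$. Since $|T\setminus K|\le\ell$, each gives at most $(eBw/\ell)^\ell\le e^wB^\ell$ sets $T$. By the definition of $B$, the union bound is at most
$$\Big[2e\,(ed)^{1+\frac12\log_2d}\,e^{-\varepsilon\eta d\psi/(2\lambda)}\Big]^w.$$
The bracket is less than $1$ when $d$ is large. ∎

We now choose the constants. Take $\varepsilon\le1/10$ small in terms of $\xi$, and set $\eta=(\varepsilon/4)e^{-2(\sigma+2)/\varepsilon}$. Then take $d$ large, and finally $w$ large.

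Call a block *overloaded* if it receives more than $\lambda w$ outliers. The mean load is at most $\lambda w/(1+\varepsilon)$. By Chebyshev's inequality, the probability that a given outlier lies in an overloaded block tends to $0$ as $w\to\infty$. We may therefore assume that this probability, the failure probability in Lemma 5, and $1/B$ are each at most $\eta/4$. Also, $k\le bw\le2k$ for large $n$.

*1) Part 1: Voting finds most outliers.* We show that, except with negligible probability,
$$|\mathcal S\setminus\mathcal S_1|\le5\eta k/\varepsilon\quad\text{and}\quad|\mathcal S_1\setminus\mathcal S|\le k.\tag{5}$$

In a given round, call an outlier *lost* if it shares its cell with another outlier, if its block is overloaded, or if its cell is not flagged. Let $Q$ be the number of lost outliers. Apply Lemma 5 to each block that is not overloaded, giving each cell the sum of the classes of its items. This yields
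$$\mathbb EQ\le\eta k/4+\eta k/4+bw(\eta+\eta/4)\le3\eta k.$$
A block contains at most $w$ outliers that are not lost. Changing one outlier's cell or one local matrix thus changes $Q$ by at most $2w$. McDiarmid's inequality gives $\Pr(Q>4\eta k)=e^{-\Omega(k)}$.

Since $R=\Theta(\log n)$ and $k\to\infty$, (3) shows that $Q>4\eta k$ occurs in more than $\eta R$ rounds with negligible probability. Otherwise there are at most $5\eta kR$ losses in total. Each member of $\mathcal S\setminus\mathcal S_1$ is lost more than $\varepsilon R$ times, which proves the first half of (5).

Next, condition on the local matrices and the cells of the outliers. This fixes the flags, which cover at most a $1/B$ fraction of the cells in each round. The non-outliers then enter $\mathcal S_1$ independently. For large $d$, each does so with probability at most
$$2^RB^{-(1-\varepsilon)R}\le4^Re^{-(1-\varepsilon)^2Rd\psi/\lambda}\le e^{-(1-\varepsilon)^3Rd\psi/\lambda}\le n^{-(1-\theta)/(1-\varepsilon)},$$
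where we used $c^*\psi\ge1-\theta$. The probability that at least $k$ of them enter is at most
$$\Big(\frac{en}{k}\,n^{-(1-\theta)/(1-\varepsilon)}\Big)^k=n^{-\Omega(k)},$$
which is negligible.

*2) Part 2: Filtering removes all false positives.* We show that for every fixed $\kappa>0$, with probability $1-o(\delta)$,
$$\mathcal S_2\subseteq\mathcal S\quad\text{and}\quad|\mathcal S\setminus\mathcal S_2|\le\kappa k.\tag{6}$$
Condition on a set $\mathcal S_1$ satisfying (5). The filter pools are independent of it.

A pool that supports a non-outlier against $\mathcal S_1$ must meet $\mathcal S\setminus\mathcal S_1$. For a given non-outlier, this has probability at most $\eta/\varepsilon$ in each layer. By (3) and the choice of $\eta$,
$$\Pr(\mathcal S_2\not\subseteq\mathcal S)\le n(4\eta/\varepsilon)^{L/2}\le n^{-\sigma-1}.$$

Let $U=\mathcal S\cup\mathcal S_1$, so $|U|\le2k$. Call an outlier *crowded* if it shares its pool with another member of $U$ in at least $L/2$ layers. Every outlier that is not crowded belongs to $\mathcal S_2$.

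Fix $J\subseteq\mathcal S$ of size $\lceil\kappa k\rceil$. In each layer, place $U\setminus J$ first, and then the members of $J$ one at a time. Each of the latter placements enters an occupied pool with conditional probability at most $1/32$. The number of members of $J$ that share a pool is at most twice the number of such collisions. So if all of $J$ is crowded, at least $|J|L/4$ collisions occur. By (3), this has probability at most
$$2^{|J|L}32^{-|J|L/4}=2^{-|J|L/4}.$$
Summing over at most $2^k$ sets $J$ gives a negligible probability. This proves (6).

*3) Part 3: The last pass is exact.* Fix an outlier $j$. Call a round *bad* if each of its pools that contains $j$ also contains another outlier. Suppose $j$ is the only outlier in its cell and its block is not overloaded. Then the round is bad with conditional probability at most $(1-(1-1/w)^{\lambda w})^d$. As $w\to\infty$, this tends to $(1-u)^d=e^{-d\phi/\lambda}$.

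The cell is shared with probability at most $1/B\le2e^{-d\phi/\lambda}$, because $(1-\varepsilon)\psi>0.59>\log^22\ge\phi$. For large $w$, a round is therefore bad with probability at most $4e^{-d\phi/\lambda}$. For large $d$, (3) bounds the probability that some outlier has more than $(1-\varepsilon)R$ bad rounds by
$$k\,8^Re^{-(1-\varepsilon)Rd\phi/\lambda}\le k\,e^{-(1-\varepsilon)^3Rd\phi/\lambda}\le k\,n^{-c^*\phi/(1-\varepsilon)}=o(\delta).$$
The last step uses $c^*\phi\ge\theta+\sigma$ and $c^*\phi>0$. Outside this event, (6) implies $\mathcal S\subseteq\widehat{\mathcal S}$.

Now fix a non-outlier $j$, and condition on all random choices except its $R$ cells. This fixes all bits, the filter pools, and $\mathcal S_1\setminus\{j\}$. So $\mathcal S_2$ can take at most two values, according to whether $j\in\mathcal S_1$.

If (6) holds and $j\in\widehat{\mathcal S}$, then the block of $j$ meets $\mathcal S\setminus\mathcal S_2$ in at least $\varepsilon R$ rounds. Apply (3) to each possible value of $\mathcal S_2$ that satisfies (6). Since $k/b\le w$,
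$$\Pr\big(j\in\widehat{\mathcal S}\text{ and (6) holds}\big)\le2\cdot2^R(\kappa w)^{\varepsilon R}.$$
The constant $\kappa$ appears only in the analysis. We choose it small enough that this bound is at most $n^{-\sigma-2}$, and sum over $j$.

*4) Putting the Results Together.* The three parts give $\Pr(\widehat{\mathcal S}\ne\mathcal S)=o(\delta)$, uniformly over the pair and the data. The number of measurements is
$$m=Rbdw+64kL=\Big(\frac{(1+\varepsilon)c^*}{(1-\varepsilon)^4}+64\varepsilon+o(1)\Big)k\log n,$$
which is at most $(c^*+\xi)k\log n$ for small $\varepsilon$.

There are $Rb=O(k\log n)$ local problems, each of constant size. Each item lies in $dR+L=O(\log n)$ pools. After counting the members of $\mathcal S_1$ or $\mathcal S_2$ in each pool, each pass takes $O(n\log n)$ operations. This proves Theorem 1. ∎

### C. Proof of the Lower Bound

We may assume $m=O(k\log n)$. Let $\mathcal S$ contain each item independently with probability $q=(k-k^{3/4})/n$. The Chernoff bound gives $\Pr(|\mathcal S|>k)\le e^{-\sqrt k/2}$. Put $\delta'=\delta+e^{-\sqrt k/2}=o(1)$.

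Consider two simple signals, both zero outside $\mathcal S$, and recall that $\mathcal C\subseteq\{0,\pm1\}$.

- The *OR signal* has $\mathbf X_j=3^{-j}$ on $\mathcal S$. A pool is positive exactly when it meets $\mathcal S$.
- The *parity signal* has $\mathbf X_j=1/2$ on $\mathcal S$. A pool is positive exactly when it contains an odd number of members of $\mathcal S$.

By averaging, we can fix the randomness of the scheme so that both error probabilities are at most $2\delta'$.

Call a pool *large* if it has more than $(\log^2n)/q$ items, and *small* otherwise. Except with negligible probability, every large pool contains at least two outliers.

Delete the items that lie in more than $\Delta=\lceil\log^4n\rceil$ small pools. Double counting shows that there are $O(n/\log n)$ of them. Then, while some small pool has exactly one remaining item, delete that item. Each such step empties a pool, so there are at most $m=o(n)$ steps. The remaining set $V$ has size $(1-o(1))n$.

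For a small pool $i$, let $t_i\ne1$ be its number of items in $V$, and put $u_i=(1-q)^{t_i}$. For a large pool, put $u_i=0$.

*1) Part 1: Entropy constraints.* For either signal, $\mathcal S$ can be described given $\mathbf y$ by stating its size, stating whether the decoder errs, and listing its members if so. By the Cauchy–Schwarz inequality,
$$H(\mathcal S\mid\mathbf y)\le\log(2n+2)+\sqrt{2\delta'\,\mathbb E|\mathcal S|^2}\,\log n=o(k\log n).$$
Since $\mathcal S\cap V$ and $\mathcal S\setminus V$ are independent,
$$\sum_iH(y_i\mid\mathcal S\setminus V)\ge|V|h(q)-o(k\log n)=(1-\theta-o(1))k\log n.$$

For the OR signal, the $i$th term is at most $h(u_i)+o(1)$. For the parity signal, a large pool contributes at most $\log2=\psi(0)$, and a small pool contributes
$$h\big(\tfrac12(1-(1-2q)^{t_i})\big)=\psi(u_i)+o(1).$$
The error term is uniform, because $|(1-2q)^t-(1-q)^{2t}|\le tq^2(1-q)^{2t-2}=O(q)$. Hence
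$$\min\Big\{\sum_ih(u_i),\ \sum_i\psi(u_i)\Big\}\ge(1-\theta-o(1))k\log n.\tag{7}$$

*2) Part 2: Disguised outliers.* We prove
$$\sum_i\phi(u_i)\ge(\theta+\sigma-o(1))k\log n.\tag{8}$$
This is trivial if $\theta=\sigma=0$. Otherwise $k\ge\log^3n$ for large $n$, so $\delta'=(1+o(1))\delta$.

Call an outlier *disguised* if each of its pools contains another outlier. For the OR signal, deleting a disguised outlier preserves $\mathbf y$ and increases the prior probability. The maximum a posteriori decoder thus errs whenever there is a disguised outlier. That decoder is optimal, so this event has probability at most $2\delta'$.

Let $N$ count the disguised outliers in the system consisting of the items in $V$ and the small pools. If $N\ge1$ and every large pool contains two outliers, then the full system has a disguised outlier. So, for large $n$,
$$\pi:=\Pr(N\ge1)\le3\delta.$$

We use two inequalities for increasing events $\mathcal E,\mathcal F$ under a product measure. Harris's inequality [16] states that $\Pr(\mathcal E\cap\mathcal F)\ge\Pr(\mathcal E)\Pr(\mathcal F)$. The van den Berg–Kesten inequality [17] states that the probability that $\mathcal E$ and $\mathcal F$ are witnessed by disjoint subsets of $\mathcal S$ is at most $\Pr(\mathcal E)\Pr(\mathcal F)$.

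For $j\in V$, let $\mathcal E_j$ be the event that $j$ is counted by $N$. When it occurs, it has a witness of at most $\Delta+1$ outliers. Deleting one outlier lowers $N$ by at most $\Delta+1$, since each of its pools can expose at most one other outlier. So if $\mathcal E_j$ holds and $N>(\Delta+1)^2$, then $\mathcal E_j$ and $\{N\ge1\}$ have disjoint witnesses. Summing the van den Berg–Kesten inequality over $j$ gives
$$\mathbb E\big[N\mathbf 1_{\{N>(\Delta+1)^2\}}\big]\le\pi\,\mathbb EN.$$
Consequently $(1-\pi)\mathbb EN\le(\Delta+1)^2\pi$, and
$$\mathbb EN\le n^{-\sigma+o(1)}.\tag{9}$$

In the other direction, Harris's inequality gives $\Pr(\mathcal E_j)\ge q\prod_i(1-(1-q)^{t_i-1})$, where $i$ ranges over the small pools containing $j$. For $t_i\ge2$, concavity of $t\mapsto1-(1-q)^t$ gives
$$1-(1-q)^{t_i-1}\ge(1-1/t_i)(1-u_i).$$
Together with $t_i\le-\log(u_i)/q$, this yields
$$-t_i\log\big(1-(1-q)^{t_i-1}\big)\le\phi(u_i)/q+2.$$
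The AM–GM inequality over $j\in V$ now gives
$$\log\mathbb EN\ge\log(q|V|)-\frac{\sum_i\phi(u_i)+2qm}{q|V|}.$$
Since $q|V|=(1-o(1))k$ and $qm=o(k\log n)$, comparison with (9) proves (8).

*3) Putting the Results Together.* The function $h$ is concave. The expansion
$$\psi(u)=\log2-\sum_{r\ge1}\frac{u^{4r}}{2r(2r-1)}$$
shows that $\psi$ is concave and decreasing. The function $\phi$ is symmetric about $1/2$. It is also concave, because in
$$\phi''(u)=\frac{-\log(1-u)}{u^2}+\frac{-\log u}{(1-u)^2}-\frac2{u(1-u)}$$
each of the first two terms is at most $1/(u(1-u))$.

Let $\bar u$ be the average of the $u_i$. By Jensen's inequality, (7) and (8) imply
$$m\min\{h(\bar u),\psi(\bar u)\}\ge(1-\theta-o(1))k\log n,\qquad m\,\phi(\bar u)\ge(\theta+\sigma-o(1))k\log n.$$
Let $u$ be the point of $[u_0,1/2]$ nearest to $\bar u$. Then $\phi(u)\ge\phi(\bar u)$. Also $\psi(u)\ge\min\{h(\bar u),\psi(\bar u)\}$, where for $\bar u<u_0$ we use $\psi(u_0)=h(u_0)\ge h(\bar u)$. By (2), $m\ge(c^*-o(1))k\log n$. This proves Theorem 2. ∎

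### D. Proof for Unrestricted Decoders

*1) Part 1: Upper bound.* By Lemma 1, the decoder can add and compare the classes of the vectors $a^{-1}\mathbf Y_i$ in $\mathbb R^p/\mathcal Z$. In Algorithm 1, replace $\lambda$, $\psi(u)$ and $c^*$ by $1$, $\log2$ and $(1-\theta)/\log2$. Let the local matrices have independent uniform entries in $\{0,1\}$.

Say that a set $T$ of $w$ columns *fits* if every integer linear relation among the rows of $\mathbf W_T$ also holds among the corresponding observed classes. Checking a basis of the relations takes a bounded number of operations. The new local decoder returns the first set that fits, or $\emptyset$ if none does.

Every such $T$ containing the support of the block fits. Suppose instead that $T$ omits a support column $j$. For $w\ge3$, Lemma 4 with $d$ replaced by $w$ gives $s\le w(1+\frac12\log_2w)$ rows that generate all rows of $\mathbf W_T$. Condition on everything except the entries of column $j$ in the other $dw-s$ rows.

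For $T$ to fit, each of these rows must have a prescribed observed class. At most one of the two values of its entry achieves this. The probability that any set omitting a support column fits is therefore at most
$$(Bw)^w\,2^{w(1+\frac12\log_2w)-dw}\le\big(2w^{3/2}2^{-\varepsilon d}\big)^w.$$

This time, choose $w$ large first and then $d$ large. The overload probability, the local failure probability, and $1/B$ are again at most $\eta/4$. Parts 1 and 2 of Section II-B apply unchanged. They use $(1+O(\varepsilon))k\log_2(n/k)$ measurements. For any fixed $\kappa>0$, with probability $1-o(\delta)$, they give $\mathcal S_2\subseteq\mathcal S$ and at most $\kappa k$ crowded outliers.

For $j\in\mathcal S_2$, let $\widehat{\mathbf X}_j$ represent the class observed in a strict majority of its filter pools, if there is one. A strict majority can be found with $O(L)$ comparisons. In all other cases, put $\widehat{\mathbf X}_j=0$. Every outlier that is not crowded receives its correct class, so $\mathbf X-\widehat{\mathbf X}$ has at most $\kappa k$ outliers.

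Include in the design an independent copy of the original Algorithm 1 for $\lceil\kappa k\rceil$ outliers. This adds $O(\kappa k\log n)$ measurements. By linearity, the decoder can compute that copy's observations of $\mathbf X-\widehat{\mathbf X}$. With probability $1-o(\delta)$, it recovers the salient support of this residual.

By Part 3 of Section II-B, each residual outlier is then the only one in some pool, and that pool reveals its class. The decoder thus knows the class of every $\mathbf X_j$, and hence knows $\mathcal S$. Taking $\varepsilon$ and $\kappa$ small proves the upper bound. All steps together take $O(n\log n)$ operations.

*2) Part 2: Lower bound.* Fix $n$, and let $\mathcal S$ be a uniformly random $k$-subset. Put $\mathbf X=\mathbf z+\frac12\mathbf 1_{\mathcal S}$, with $\mathbf z$ independent and uniform on $\{1,\dots,M\}^n$.

For a fixed matrix, let $\Gamma=\mathbf A\mathbb Z^n$. The vector $\frac12\mathbf A\mathbf 1_{\mathcal S}$ lies in one of at most $2^m$ cosets of $\Gamma$ in $\frac12\Gamma$. If two supports give the same coset, their observations differ by a fixed integer shift of $\mathbf z$. The total variation distance between the two laws of $\mathbf Y$ then tends to $0$ as $M\to\infty$.

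There are finitely many supports and finitely many matrices with entries in $\{0,\pm1\}$, so this convergence is uniform. Letting $M\to\infty$ gives $1-\delta\le2^m/\binom nk$. This completes the proof of Theorem 3. ∎

## III. Conclusions

Over the class of models satisfying A1–A2, the measurement threshold is $c^*k\log n$ for proxy decoders and $k\log_2(n/k)$ for unrestricted decoders. Both are attained in $O(n\log n)$ operations. For proxy decoders, the cost of cancellation is determined by two simple signals: one whose outliers never cancel, and one whose outliers cancel in pairs.

Unlike the bound in [1], our results are asymptotic, and the constant in the running time grows rapidly as $\xi\to0$. Practical local decoders, and the exact threshold for each individual pair $\{\mathcal Z,\mathcal C\}$, remain to be found.

## References

[1] J. Haupt, "Locating salient items in large data collections with compressive linear measurements," in *Proc. IEEE CAMSAP*, 2013.

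[2] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," arXiv:1911.02287.

[4] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325.

[5] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884.

[6] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127.

[7] S. Z. Kiss, É. Hosszu, L. Rónyai, and J. Tapolcai, "On a parity based group testing algorithm," *Acta Cybernetica*, vol. 22, 2015.

[8] N. Matsumoto, A. Mazumdar, and S. Pal, "Improved support recovery in universal one-bit compressed sensing," arXiv:2210.16657.

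[9] X. Li and A. Mazumdar, "Support recovery in one-bit compressed sensing with near-optimal measurements and sublinear time," arXiv:2511.10777.

[10] S. Jafarpour, W. Xu, B. Hassibi, and R. Calderbank, "Efficient and robust compressed sensing using optimized expander graphs," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[11] V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429.

[12] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[13] G. K. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[14] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," arXiv:1801.08590.

[15] C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998.

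[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[17] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.*, vol. 22, 1985.
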